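# Fractal Boundaries in Sparse Functional Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse functional linear discriminant analysis combines an $L^1$ penalty with a derivative penalty, so that the classifier uses only part of the domain. Its appeal is that this part can be reported as a list of intervals. We ask whether the list is finite. For Gaussian curves with continuously differentiable paths, it is finite almost surely. For locally Brownian curves, such as Ornstein–Uhlenbeck curves, infinitely many intervals are selected with positive probability, at every sample size and for every pair of positive tuning parameters. When this happens, the boundary of the selected domain almost surely has Hausdorff dimension exactly $1/2-2\theta$, where $\theta$ is the persistence exponent of twice integrated Brownian motion. We prove that this dimension is positive; numerical estimates of $\theta$ put it near $0.06$. The analysis uses an exact finite-sample result: as far as null events are concerned, estimating the covariance only rescales the noise.

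## 1 Introduction

Suppose that curves $X$ on $\mathcal I=[0,1]$ come from two groups and are classified through a projection $\int X\beta$. For Gaussian curves such rules can be asymptotically optimal (Delaigle & Hall, 2012), and they are easier to interpret when $\beta$ vanishes on part of the interval. Park, Ahn & Jeon (2022) obtain a sparse direction $\hat\beta$ by minimizing

$$
J_n(\beta)=\tfrac12\langle\Gamma_n\beta,\beta\rangle-\langle\delta_n,\beta\rangle+\lambda\|\beta\|_1+\tfrac\eta2\|\beta'\|_2^2 \tag{1}
$$

over the Sobolev space $H^1(\mathcal I)$. Here $\delta_n$ estimates the mean difference and $\Gamma_n$ estimates the covariance operator. The selected domain is $\hat D=\{t:\hat\beta(t)\ne0\}$.

Many estimators with zero regions are built on a finite basis (James, Wang & Zhu, 2009; Lin et al., 2017), and select finitely many intervals by construction. Koltchinskii & Minsker (2014) study an $L^1$ penalty over a continuum and derive oracle inequalities for prediction. Criterion (1) also involves no basis, so the shape of $\hat D$ has to be determined. Park et al. derive the optimality conditions and, guided by a thresholding example, describe the solution as zero and non-zero intervals joined smoothly. We know of no result on the number of these intervals. One might expect it to be finite, since the derivative penalty gives $\hat\beta$ a Lipschitz derivative however rough the continuous curves are.

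The closest results come from other fields. Locally, the optimality condition is an obstacle problem, and specially constructed obstacles can have irregular contact sets (Schaeffer, 1977). Sinai (1992) showed that integrated Brownian motion touches its convex minorant on a set of dimension $1/2$, by relating this set to a persistence probability; see also Bertoin (1998) and Molchan (2017). We borrow that connection. Our problem involves one more integration, after which the contact set contains intervals and the question concerns its boundary. The input to our obstacle problem also depends on its solution, through $\Gamma_n\hat\beta$.

In this work we settle the question for Gaussian curves that are either continuously differentiable or locally Brownian. In the first case $\hat D$ is a finite union of intervals. In the second there is a dichotomy: either $\hat D$ is a finite union of intervals, or its boundary has Hausdorff dimension

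$$
\alpha=\tfrac12-2\theta>0,
$$

and both outcomes have positive probability. The dimension does not depend on the sample size, the signal or the tuning parameters. Under a ridge penalty it would be $1/2$. The derivative penalty therefore thins the boundary considerably, but does not make it finite.

## 2 Methodology

### 2.1 Functional data framework

Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mathcal I)$ and $\dim$ for Hausdorff dimension. Boundaries are taken relative to $\mathcal I$. Throughout, $B$ is a standard Brownian motion and $N$ is an independent standard normal variable. Two laws are equivalent if they have the same null sets.

We observe independent samples of sizes $n_0,n_1\ge1$, with $m=n_0+n_1-2\ge1$. We take $\delta_n$ to be the difference of the sample means and $\Gamma_n$ the pooled sample covariance, and put $\kappa^2=1/n_0+1/n_1$. The parameters $\lambda,\eta>0$ are fixed.

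**Assumption 1.** The curves are Gaussian with continuous paths, mean difference $\delta$ and a common injective covariance operator $\Gamma$.

Let $W$ denote a curve minus its group mean. We consider two kinds of regularity.

**Assumption 2.** $\delta\in H^1(\mathcal I)$, and the law of $W$ is equivalent to that of $v_0(N+B)$ for some $v_0>0$.

**Assumption 3.** Both $\delta$ and the paths of $W$ are continuously differentiable, and $\operatorname{var}W(t)>0$ for all $t$.

In Assumption 2, the condition on $\delta$ says that $\|\Gamma^{-1/2}\delta\|_2<\infty$, so that perfect classification is impossible.

### 2.2 The optimality equation

Almost surely $\Gamma_n1\ne0$. The quadratic part of (1) is then coercive, and $\hat\beta$ exists and is unique. For a continuous function $g$, consider the problem of finding $\beta$ with Lipschitz derivative such that

$$
\eta\beta''=\lambda\sigma-g\ \text{ a.e.},\qquad \beta'(0)=\beta'(1)=0, \tag{2}
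$$

where $|\sigma|\le1$ and $\sigma=\operatorname{sign}\beta$ on $\{\beta\ne0\}$. The conditions in Proposition 2 of Park et al. say, after integration by parts, that $\hat\beta$ solves (2) with the residual

$$
\hat g=\delta_n-\Gamma_n\hat\beta .
$$

By convexity, this property characterizes $\hat\beta$.

Given a solution $\beta$, put $D=\{\beta\ne0\}$. Call $t$ *singular* if every neighbourhood of $t$ meets infinitely many components of $D$. Thus $D$ is a finite union of intervals exactly when there is no singular point. In general, $\partial D$ consists of the singular points and countably many endpoints of components. Let $\mathcal G=\{g\in C(\mathcal I):|\int g|<\lambda\}$.

**Proposition 1.**

(a) *For $g\in\mathcal G$, problem (2) has a unique solution $\beta_g$. It has a zero, and $g\mapsto\beta_g$ is locally Lipschitz in the supremum norm.*

(b) *At a singular point $t$ we have $\beta_g(t)=\beta_g'(t)=0$ and $|g(t)|=\lambda$, and $t$ is a limit of other points at which $g$ takes the value $g(t)$. If $g(t)=\lambda$, then $\beta_g$ is positive on every component contained in a sufficiently small neighbourhood of $t$.*

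### 2.3 Properties of the selected domain under a Brownian residual

Let $Z(u)=\int_0^u(u-v)B(v)\,dv$ be twice integrated Brownian motion, and put

$$
p(T)=\operatorname{pr}(Z\ge0\text{ on }[1,T]),\qquad \theta=-\lim_{T\to\infty}\frac{\log p(T)}{\log T}.
$$

For once integrated Brownian motion the corresponding exponent is $1/4$. Monotonicity in the order of integration gives $\theta\le1/4$ (Aurzada & Dereich, 2013; see also Molchan, 2025). We need the strict inequality, and give a direct proof.

**Proposition 2.** *We have $\theta<1/4$, so that $\alpha=1/2-2\theta>0$.*

Numerical work suggests $\theta\approx0.22$ (Majumdar et al., 1996; Ehrhardt, Majumdar & Bray, 2004). Our proofs do not use this value.

The form of $\alpha$ has a simple explanation. At a singular point near which $\beta_g\ge0$, the function $\lambda-g$ vanishes, and its double integral from that point stays non-negative in both directions. The zeros of a Brownian path have dimension $1/2$, and each direction costs $\theta$. With exponent $1/4$ the balance would be exactly critical.

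**Proposition 3.** *Let $g=N+B$ and $D_g=\{\beta_g\ne0\}$. Almost surely on $\{g\in\mathcal G\}$, either $D_g$ is a finite union of intervals or $\dim\partial D_g=\alpha$. Each alternative occurs with positive probability together with $\beta_g\not\equiv0$.*

### 2.4 Properties of the selected domain in the sample model

The residual $\hat g$ is a linear combination of the observed curves, with coefficients that depend on those same curves. Since Proposition 3 concerns behaviour at arbitrarily small scales, this dependence cannot be treated as a small error. We remove it by a change of variables in the optimality conditions, in the spirit of estimator augmentation for the lasso (Zhou, 2014). Let $\mathcal G_0=\{g\in\mathcal G:\beta_g\not\equiv0\}$.

**Proposition 4.** *Suppose that Assumption 1 holds.*

(a) *Almost surely, $\hat\beta\equiv0$, or $\hat\beta$ has no zero, or $\hat g\in\mathcal G_0$.*

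(b) *For a Borel set $A\subset\mathcal G_0$, we have $\operatorname{pr}(\hat g\in A)=0$ if and only if $\operatorname{pr}(\delta+vW\in A)=0$ for almost every $v>\kappa$.*

Our main result follows.

**Proposition 5.** *Under Assumptions 1 and 2, for all sample sizes and all $\lambda,\eta>0$, almost surely exactly one of the following holds:*

(i) *$\hat D$ is a finite union of intervals;*

(ii) *$\hat D$ has infinitely many components and $\dim\partial\hat D=1/2-2\theta$.*

*Both have positive probability, and (i) does so even if we require $\hat D$ to be neither empty nor all of $\mathcal I$.*

In case (ii), uncountably many zeros of $\hat\beta$ belong to no interval of zeros. For differentiable curves this cannot happen.

**Proposition 6.** *Under Assumptions 1 and 3, $\hat D$ is almost surely a finite union of intervals.*

The almost sure statements hold simultaneously over a countable grid of tuning parameters. They therefore remain true when $(\lambda,\eta)$ is chosen from such a grid by cross-validation.

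**Remark 1.** Park et al. mention the ridge penalty $\eta\|\beta\|_2^2/2$ as an alternative. It gives $\eta\hat\beta=\operatorname{sign}(\hat g)(|\hat g|-\lambda)_+$. The proof of Proposition 4(b) applies with this Lipschitz map in place of $g\mapsto\beta_g$, with $\mathcal G=C(\mathcal I)$, and without the constraint $\langle\phi,1\rangle=0$ used there. Under Assumption 2, $\partial\hat D$ is then made of Brownian level sets, and has dimension $1/2$ whenever it is non-empty.

## 3 Examples

For the Matérn covariance with smoothness $\nu=1/2$, the curves are Ornstein–Uhlenbeck processes, and the condition on $W$ in Assumption 2 follows from Girsanov's theorem. That condition also holds for Brownian motion and the Brownian bridge, observed on a closed interval on which the variance is positive.

For $\nu>1$ the paths are continuously differentiable. Proposition 6 thus covers the Gaussian settings with $\nu=3$ simulated by Park et al., when sample moments are used. Now add an arbitrarily small independent Ornstein–Uhlenbeck component to those curves. By the Cameron–Martin theorem Assumption 2 holds, so a fractal boundary has positive probability. Smoothing every curve with a fixed Gaussian kernel restores Assumption 3, and with it a finite list of intervals.

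**Remark 2.** The results concern the minimizer of (1) on the continuum; an implementation on a grid necessarily returns finitely many intervals. We give no numerical bound on the probability of (ii). Matérn covariances with $0<\nu\le1$ and $\nu\ne1/2$ are not covered.

## Supplementary material

### S1 Background

We use the following standard results. The letters $c$ and $C$ without subscripts denote positive constants that may change.

1. *Slepian's lemma* (Slepian, 1962). Among centred Gaussian processes with the same variances, larger covariances give a larger probability of staying above a given function. In particular, such events are positively correlated when all covariances are non-negative.

2. *Shifts.* If $X$ is Gaussian and $h$ has Cameron–Martin norm $\|h\|$, then the Cameron–Martin formula and Hölder's inequality give, for $k>1$,
$$
\operatorname{pr}(X+h\in A)\le \operatorname{pr}(X\in A)^{1-1/k}e^{(k-1)\|h\|^2/2}. \tag{3}
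$$

3. *Integrated Brownian motion* (Goldman, 1971; Isozaki & Watanabe, 1994). For $Y(u)=\int_0^uB$, we have $\operatorname{pr}(Y\ge-1\text{ on }[0,S])\sim cS^{-1/4}$ as $S\to\infty$.

4. *Bulinskaya's lemma* (Bulinskaya, 1961). Suppose that $U$ has continuously differentiable paths on $\mathcal I$ and uniformly bounded one-dimensional densities. For a fixed $u$, almost surely no $t$ has $U(t)=u$ and $U'(t)=0$.

5. *The energy method* (Mörters & Peres, 2010, Ch. 4). A set has dimension at least $\gamma$ if it carries a non-zero measure $\mu$ with $I_\gamma(\mu)=\iint|s-t|^{-\gamma}\,d\mu\,d\mu<\infty$.

### S2 Proof of Proposition 1

(a) Problem (2) is the optimality condition for $\eta\|\beta'\|_2^2/2+\lambda\|\beta\|_1-\langle g,\beta\rangle$. This functional is convex, and coercive on $H^1$ when $g\in\mathcal G$, so a solution exists. Integrating (2) gives $\int g=\lambda\int\sigma$, so every solution has a zero.

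Let $\beta_1,\beta_2$ be solutions for $g_1,g_2\in\mathcal G$. Put $d=\beta_1-\beta_2$ and suppose that $e=\|g_1-g_2\|_\infty<2\lambda$. Since $(\sigma_1-\sigma_2)d\ge0$, we have $\eta\|d'\|_2^2\le e\|d\|_\infty$. If $d$ has a zero, then $\|d\|_\infty\le\|d'\|_2$, and hence $\|d\|_\infty\le e/\eta$.

Otherwise we may assume that $d_0=\min d>0$. Then $\sigma_1\ge\sigma_2$ and
$$
\lambda\|\sigma_1-\sigma_2\|_1=\int(g_1-g_2)\le e,
$$
so $\|d'\|_\infty\le2e/\eta$. The average $\bar\beta=(\beta_1+\beta_2)/2$ has a zero, because otherwise $\beta_1>0$ or $\beta_2<0$ everywhere. It is Lipschitz with constant $\Lambda=(\lambda+\max_i\|g_i\|_\infty)/\eta$, and $\sigma_1-\sigma_2=2$ wherever $|\bar\beta|<d_0/2$. Therefore $2\lambda\min\{1,d_0/(2\Lambda)\}\le e$, which gives $d_0\le\Lambda e/\lambda$. This proves the Lipschitz bound, and $e=0$ gives uniqueness.

(b) Every neighbourhood of $t$ contains infinitely many whole components, so $\beta_g(t)=\beta_g'(t)=0$. By (2), $g\ge\lambda$ at the maximum of a positive component, and $g\le-\lambda$ at the minimum of a negative one. Thus $|g(t)|\ge\lambda$. If $|g(t)|>\lambda$, then $\beta_g$ is strictly concave or strictly convex near $t$ and has at most two zeros there, which is impossible.

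Suppose that $g(t)=\lambda$; the other case is symmetric. No negative component can lie within a small neighbourhood of $t$. Hence $\beta_g\ge0$ near $t$ on a side from which components accumulate. On that side $\beta_g'$ vanishes at both ends of each component. So $\lambda-g$ integrates to zero over each such component and vanishes inside it. ∎

### S3 Proof of Proposition 2

Slepian's lemma and scaling give $p(ST)\ge p(S)p(T)$ for $S,T\ge1$. By Fekete's lemma the limit $\theta$ exists and is finite, and
$$
p(T)\le T^{-\theta},\qquad p(T)=T^{-\theta+o(1)}. \tag{4}
$$

As in Molchan (2012), we compare with integrated Brownian motion run at a different speed. Let $U_1(t)$ and $U_2(t)$ be $Y(e^t)$ and $Z(e^t)$ divided by their standard deviations. These processes are stationary. Direct integration gives their correlations for $t\ge0$:
$$
r_1(t)=\tfrac32e^{-t/2}-\tfrac12e^{-3t/2},\qquad r_2(t)=r_1(t)+\tfrac16e^{-t/2}(1-e^{-t})^2 .
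$$
Result 3, with the Markov property on $\{Y(1)\ge1,B(1)\ge0\}$, gives $\operatorname{pr}(U_1\ge0\text{ on }[0,T])\ge ce^{-T/4}$.

For large $\tau$, put
$$
a=1-\frac1{6(1+\tau)},\qquad \varepsilon^2=2e^{-\tau/2},\qquad T=\tau^2 .
$$
We have $-r_1'(t)=\frac34e^{-t/2}(1-e^{-t})$ and $t\le(1+t)(1-e^{-t})$. For $t\le\tau$ it follows that
$$
r_1(at)-r_1(t)\le\tfrac34(1-a)te^{-at/2}(1-e^{-t})\le\tfrac18e^{1/12}e^{-t/2}(1-e^{-t})^2\le r_2(t)-r_1(t).
$$
For $t\ge\tau$ we have $r_1(at)\le\frac32e^{1/12}e^{-\tau/2}\le\varepsilon^2$.

The process $(1-\varepsilon^2)^{1/2}U_2+\varepsilon N$ has correlation at least $\max(r_2,\varepsilon^2)$, and so at least $r_1(at)$ at every lag $t$. Slepian's lemma yields
$$
ce^{-aT/4}\le\operatorname{pr}(N>\tau)+\operatorname{pr}(U_2\ge-2\varepsilon\tau\text{ on }[0,T]).
$$

For a suitable $C$, the function $h(t)=C\varepsilon\tau\int_0^Tr_2(|t-u|)\,du$ exceeds $2\varepsilon\tau$ on $[0,T]$. Its Cameron–Martin norm for $U_2$ satisfies $T\|h\|^2=O(\varepsilon^2\tau^6)\to0$. By (3) with $k=T$, and by (4), the last probability is at most $2e^{-\theta(T-1)}$. Therefore
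$$
ce^{(1-a)T/4}\le e^{-T/4}+2e^{\theta}e^{(1/4-\theta)T}.
$$
The left side tends to infinity with $\tau$, so $\theta<1/4$. ∎

### S4 Contact sets of twice integrated Brownian motion

For a continuous function $b$ and a compact interval $K$, define
$$
F_t(u)=\int_t^u(u-v)b(v)\,dv,
$$
$$
C_K=\{t\in K:F_t\ge0\text{ on }K\},\qquad \Sigma_K=\{t\in C_K:b(t)=0\}.
$$
Thus $F_t$ is the height of a double integral of $b$ above its tangent at $t$.

These sets have a gluing property:
$$
t\in C_{[r,r']}\quad\Longrightarrow\quad C_{[r,r']}=C_{[r,t]}\cup C_{[t,r']}. \tag{5}
$$
Indeed, if $s\in C_{[r,t]}$ and $s<t$, then $(t-s)\int_s^tb=F_s(t)+F_t(s)\ge0$. For $u\in[t,r']$ this gives $F_s(u)=F_t(u)+F_s(t)+(u-t)\int_s^tb\ge0$. The other side is symmetric, and the reverse inclusion is immediate.

Unless stated otherwise, $b$ is now a Brownian motion with an independent, non-degenerate normal starting point. Put
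$$
Z_t^\pm(u)=\int_0^u(u-v)\{b(t\pm v)-b(t)\}\,dv .
$$
These are independent copies of $Z$, and $F_t(t\pm u)=Z_t^\pm(u)+b(t)u^2/2$.

**Lemma S1.** *Almost surely, $\dim\Sigma_K\le\alpha$.*

*Proof.* Fix $\rho>0$ and a small $\zeta>0$, and put $h=\varepsilon^{1/2-\zeta}$. Almost surely, for all small $\varepsilon$, the oscillation of $b$ on every interval of length $\varepsilon$ is at most $h$.

Consider grid intervals $[s-\varepsilon,s]$ at distance at least $\rho$ from the ends of $K$. If one contains a point $t\in\Sigma_K$, then $|b|\le h$ on it. For $h^2\le u\le\rho$ we then have
$$
0\le F_t(s+u)\le Z_s^+(u)+h(u+\varepsilon)^2/2\le Z_s^+(u)+2hu^2 .
$$
The same lower bound holds for $Z^-_{s-\varepsilon}$.

Adding $32\min(v,h^2)/h$ to a Brownian motion is a shift of norm $32$, and it raises $Z(u)$ by at least $2hu^2$ for $u\ge h^2$. By (3) and (4), each of the two events has probability at most $Ch^{2\theta(1-\zeta)}$. They are independent, and given the increments of $b$, the probability that $|b(s)|\le h$ is at most $Ch$.

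The expected number of grid intervals satisfying all three conditions is therefore at most
$$
C\varepsilon^{-1}h^{1+4\theta(1-\zeta)}=C\varepsilon^{-\alpha-O(\zeta)}.
$$
Fatou's lemma bounds the dimension by $\alpha+O(\zeta)$ away from the ends of $K$. Let $\zeta$ and $\rho$ tend to zero. ∎

**Lemma S2.** *There are $L,c_0>0$ such that, for Brownian motion started at any $x>0$, the following event has probability at least $c_0$. With $K=[0,Lx^2]$, both ends of $K$ belong to $C_K$, $b(Lx^2)\ge x$, and $\dim\Sigma_K\ge\alpha$.*

*Proof.* Let $Q$ be the infinite measure describing Brownian motion on $[0,1]$ whose starting point has Lebesgue measure. Under $Q$, each $b(t)$ has Lebesgue measure and is independent of the increments.

For $t\in[1/3,2/3]$ and small $\varepsilon$, let $E_t^+$ be the event
$$
Z_t^+\ge0\text{ on }[\varepsilon,1-t],\qquad \int_t^1\{b(v)-b(t)\}\,dv\ge1,\qquad b(1)-b(t)\ge1 .
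$$
Let $E_t^-$ be its mirror image on $[0,t]$, and write $p_\varepsilon=p(1/\varepsilon)$. Slepian's lemma and supermultiplicativity give $cp_\varepsilon\le\operatorname{pr}(E_t^\pm)\le Cp_\varepsilon$.

Let $\mu_\varepsilon$ be the measure on $[1/3,2/3]$ with density
$$
f_\varepsilon(t)=\varepsilon^{-1/2}p_\varepsilon^{-2}\,1\big(E_t^+\cap E_t^-\cap\{|b(t)|\le\varepsilon^{1/2}\}\big).
$$
The $Q$-integral of its total mass is bounded below.

Take $t<t'$ with $d=t'-t\ge3\varepsilon$. If $f_\varepsilon(t)f_\varepsilon(t')>0$, then $E_t^-$ and $E_{t'}^+$ occur, and both $Z_t^+$ and $Z_{t'}^-$ are non-negative on $[\varepsilon,d/3]$. These four events are independent. They do not involve the increments over the middle third of $[t,t']$, so given them, $|b(t')-b(t)|\le2\varepsilon^{1/2}$ has probability at most $C(\varepsilon/d)^{1/2}$. The condition on $b(t)$ contributes a factor $2\varepsilon^{1/2}$.

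Since $p\{d/(3\varepsilon)\}\le p_\varepsilon/p(3/d)$, we obtain, for every $\zeta>0$,
$$
\int f_\varepsilon(t)f_\varepsilon(t')\,dQ\le Cd^{-1/2}p(3/d)^{-2}\le C_\zeta d^{-1+\alpha-\zeta}.
$$
For $d<3\varepsilon$ the left side is at most $C\varepsilon^{-1/2}p_\varepsilon^{-2}$, which obeys the same final bound. Hence $\sup_\varepsilon\int I_\gamma(\mu_\varepsilon)\,dQ<\infty$ for $0\le\gamma<\alpha$. The value $\gamma=0$ is allowed because of Proposition 2.

Choose $\gamma_j\uparrow\alpha$ with $\gamma_1=0$, and positive weights $w_j$ such that $\mathcal E(\mu_\varepsilon)=\sum_jw_jI_{\gamma_j}(\mu_\varepsilon)$ has bounded $Q$-integral. All the $\mu_\varepsilon$ vanish outside the event $\{|b(0)|\le1+\|b-b(0)\|_\infty\}$, which has finite $Q$-measure. The Paley–Zygmund and Markov inequalities show that
$$
Q\{\mu_\varepsilon(\mathcal I)\ge c,\ \mathcal E(\mu_\varepsilon)\le C\}\ge c .
$$
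On a set of positive $Q$-measure, these two inequalities therefore hold along a sequence $\varepsilon\to0$.

A weak limit point along this sequence is non-zero and has every $I_{\gamma_j}$ finite, so its support has dimension at least $\alpha$. By continuity, every $t$ in that support satisfies
$$
t\in\Sigma_{[0,1]},\qquad \int_0^tb\ge1,\qquad \int_t^1b\ge1,
$$
and also $b(0),b(1)\ge1$. For some $M$, we may add the requirement $\|b\|_\infty\le M$ and retain positive measure.

Now prolong the path at each end by a stretch of length $\ell=2M^{1/2}$ on which $b\ge1/2$. Require the longer path to start at $1$ and to finish above $1$. For Brownian motion started at $1$ this has positive probability, because Brownian motion killed at $1/2$ has a positive transition density.

For $t$ as above, $F_t$ is convex on the added stretches and stays non-negative. Its tangent at $1+\ell$ has positive slope, and its value at $1$ is
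$$
F_t(1)-\int_1^{1+\ell}(v-1)b(v)\,dv\le M-\ell^2/4=0 .
$$
This tangent therefore lies below $F_t$ on the whole interval, so $1+\ell$ is a contact point. The same holds for $-\ell$. This proves the lemma for $x=1$ with $L=1+2\ell$, and scaling gives all $x$. ∎

The next lemma produces the dichotomy.

**Lemma S3.** *Let $K=[k_0,k_1]$ and let $K'\subset K$ be an open interval. Almost surely, if some zero of $b$ in $K'$ is a limit from the right of dyadic points of $C_K$, then $\dim(\Sigma_K\cap K')\ge\alpha$.*

*Proof.* Let $\pi(x,T)$ be the probability that $F_0\ge0$ on $[0,T]$ when $b(0)=x$. It is non-decreasing in $x$ and non-increasing in $T$.

Fix $t$, and condition on the path up to $t$. Suppose that $b(t)=x>0$ and $t'=t+Lx^2\le k_1$. Call $t$ *successful* if $\dim(\Sigma_{[t,k_1]}\cap[t,t'])\ge\alpha$. Run the event of Lemma S2 on $[t,t']$, and then require $F_{t'}\ge0$ on $[t',k_1]$. By (5), this makes $t$ successful and puts it in $C_{[t,k_1]}$. The probability is at least
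$$
c_0\pi(x,k_1-t')\ge c_0\pi(x,k_1-t).
$$
Thus, given the past and the event $\{t\in C_{[t,k_1]}\}$, success has probability at least $c_0$.

Fix an integer $k$, thresholds $\varepsilon_1,\dots,\varepsilon_k$ and a finite dyadic grid. Let $\tau_1$ be the first grid point of $C_K\cap K'$ at which $0<b\le\varepsilon_1$. Let $\tau_{j+1}$ be the first grid point of $C_K\cap K'$ after $\tau_j+L\varepsilon_j^2$ at which $0<b\le\varepsilon_{j+1}$. Let $A_j$ be the event that $\tau_j$ exists and
$$
\dim(\Sigma_K\cap K'\cap[k_0,\tau_j])<\alpha .
$$

By (5), once $t\in C_K$, the earlier points of $C_K$ are determined by the path up to $t$. Hence $A_j\cap\{\tau_j=t\}$ is the intersection of $\{t\in C_{[t,k_1]}\}$ with an event determined by that path. The event $A_{j+1}$ requires that $A_j$ occur, that $\tau_j+Lb(\tau_j)^2\le k_1$, and that $\tau_j$ be unsuccessful. Summing over $t$ gives $\operatorname{pr}(A_{j+1})\le(1-c_0)\operatorname{pr}(A_j)$. Consequently $\operatorname{pr}(A_k)\le(1-c_0)^{k-1}$, whatever the thresholds and the grid.

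Suppose that the assertion fails at a zero $t^*$. Almost surely $b>0$ at every interior dyadic point of $C_K$. Given $\varepsilon_k$, choose such a point $s_k>t^*$ in $K'$ with $b(s_k)\le\varepsilon_k$. For every sufficiently small $\varepsilon_{k-1}$ there is another, $s_{k-1}\in(t^*,s_k-L\varepsilon_{k-1}^2)$, with $b(s_{k-1})\le\varepsilon_{k-1}$. Continue down to $s_1$. Once the grid contains these points, $\tau_j\le s_j$ for all $j$, and $A_k$ occurs.

Apply Fatou's lemma successively to the mesh and to $\varepsilon_1,\dots,\varepsilon_k$. The probability of failure is at most $(1-c_0)^{k-1}$, and $k$ is arbitrary. ∎

### S5 Proof of Proposition 3

Write $\beta=\beta_g$ and $D=D_g$. We first exclude a degenerate configuration.

**Lemma S4.** *Almost surely on $\{g\in\mathcal G\}$, there is no $t\in(0,1)$ such that $\beta(t)=\beta'(t)=0$, $|g(t)|=\lambda$, and $\sigma$ is almost everywhere equal to a constant $s\in\{-1,1\}$ on a one-sided neighbourhood of $t$.*

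*Proof.* The law of $g$ is equivalent to that of its time reversal. It is thus enough to fix $s$ and rationals $0<q<q'$, and to consider $t\ge q'$ with $\sigma=s$ on $[q,t]$.

Let $\mathcal M$ be the set of pairs $(\eta w(q),\eta w'(q))$, where $w$ solves the differential equation in (2) on $[0,q]$ with $w'(0)=0$. This set depends only on $g$ restricted to $[0,q]$. The difference $d$ of two such solutions satisfies
$$
d(q)d'(q)=\int_0^q(d'^2+dd'')\ge0 .
$$
After a rotation by $45$ degrees, $\mathcal M$ therefore lies in the graph of a $1$-Lipschitz function.

Integrating (2) backwards from $t$ shows that $R(t)\in\mathcal M$, where
$$
R(u)=\Big(\int_q^u(v-q)\{s\lambda-g(v)\}\,dv,\ -\int_q^u\{s\lambda-g(v)\}\,dv\Big).
$$
Given $g$ on $[0,q]$, the vector $(g(u),R(u))$ is Gaussian in $\mathbb R^3$ and uniformly non-degenerate for $u\in[q',1]$. The event
$$
\big||g(u)|-\lambda\big|\le\varepsilon^{1/3},\qquad \operatorname{dist}\{R(u),\mathcal M\}\le\varepsilon^{5/6}
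$$
thus has probability $O(\varepsilon^{7/6})$. The probability that it occurs somewhere on a grid of mesh $\varepsilon$ tends to zero. But $g$ is Hölder continuous of order $2/5$ and $R$ is Lipschitz, so the existence of $t$ forces it to occur on the grid for all small $\varepsilon$. ∎

Put $b=\lambda-g$, and suppose that $\beta\ge0$ on a compact interval $K$. The zeros of $\beta$ are related to $C_K$ in two ways.

(A) *A zero $t$ in the interior of $K$ belongs to $C_K$.* Indeed, $\beta'(t)=0$ and $\eta\beta''\le b$, so $F_t\ge\eta\beta\ge0$ on $K$.

(B) *A point $t\in C_K$ lying between two zeros of $\beta$ in $K$ is a zero.* Otherwise, on the component containing $t$, $\eta\beta$ is the sum of $F_t\ge0$ and an affine function that is positive at $t$. It would then be positive at one end of the component.

**The dichotomy.** Let $t$ be a singular point. Almost surely $|g|\ne\lambda$ at $0$ and $1$, so $t$ is interior. By symmetry, suppose that $g(t)=\lambda$.

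If $\beta$ were negative arbitrarily near $t$, Proposition 1(b) would make $t$ an endpoint of a negative component, contrary to Lemma S4. Hence $\beta\ge0$ on some interval $K$ with rational endpoints and with $t$ in its interior. By (A), $t\in\Sigma_K$. There are countably many such $K$, so Lemma S1, applied to $\lambda-g$ and $\lambda+g$, gives $\dim\partial D\le\alpha$.

By Lemma S4, the zero set of $\beta$ has positive measure in each one-sided neighbourhood of $t$. The set $\partial D$ is null, being contained in $\{|g|=\lambda\}$ up to a countable set. Hence each one-sided neighbourhood contains an interval of zeros. By (A), dyadic points of $C_K$ converge to $t$ from the right.

Choose an open interval $K'\ni t$ with rational endpoints that lies between two zeros of $\beta$ in $K$. Lemma S3 gives $\dim(\Sigma_K\cap K')\ge\alpha$, and by (B) this set consists of zeros of $\beta$. Any of its points that is not in $\partial D$ has a neighbourhood on which $\beta=0$ and hence $b\ge0$. Such a point is a local minimum of $b$, and Brownian motion has only countably many of these. Therefore $\dim\partial D\ge\alpha$.

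**The infinite alternative has positive probability.** Choose $M'$ so that the event of Lemma S2 still has positive probability when we add the condition $\sup b\le M'x$. By scaling, $M'$ does not depend on $x$. Require $x=b(1/4)$ to be positive and so small that $M'x<2\lambda$ and $Lx^2<1/2$. Run that event on $[1/4,1/4+Lx^2]$, and require $0<b<2\lambda$ elsewhere. All this has positive probability.

By (5), we then have $0,1\in C_{\mathcal I}$ and $\dim\Sigma_{\mathcal I}\ge\alpha$. Moreover $0\le F_0(1)+F_1(0)=\int b<2\lambda$, and $\int b\ne0$ almost surely, so $g\in\mathcal G$.

At a negative minimum of $\beta$ we would have $\beta'=0$ and $\eta\beta''=b-2\lambda<0$, which is impossible. Thus $\beta\ge0$. If $\beta(1)>0$, then $\eta\beta=F_1+\eta\beta(1)\ge\eta\beta(1)$ on the component containing $1$. That component would be all of $\mathcal I$, contrary to Proposition 1(a). So $\beta(1)=0$, and likewise $\beta(0)=0$. By (B), $\Sigma_{\mathcal I}$ consists of zeros of $\beta$, and as before $\dim\partial D\ge\alpha$.

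**The finite alternative has positive probability.** On $[1/3,2/3]$, let $\beta_*(t)=\varepsilon(t-1/3)^2(2/3-t)^2$ and $g_*=\lambda-\eta\beta_*''$. Extend $\beta_*$ by zero and $g_*$ continuously by constants. For small $\varepsilon$ we have $g_*\in\mathcal G$ and $\beta_{g_*}=\beta_*$, and $|g_*|<\lambda$ on the zero set of $\beta_*$.

By Proposition 1(a), for all $g$ uniformly close to $g_*$, we have $\beta_g\not\equiv0$ and $|g|<\lambda$ on the zero set of $\beta_g$. There is then no singular point. Such a neighbourhood of $g_*$ has positive probability. ∎

### S6 Proof of Proposition 4

The Helmert transformation gives
$$
\delta_n=\delta+\kappa W_0,\qquad \Gamma_n=m^{-1}\sum_{i=1}^mW_i\otimes W_i,
$$
where $W_0,\dots,W_m$ are independent copies of $W$.

(a) Since $\int\hat g=\lambda\int\sigma$, we have $\hat g\notin\mathcal G$ only if $\sigma$ is almost everywhere equal to a constant $s\in\{-1,1\}$. In that case $s\hat\beta\ge0$, and $\hat\beta$ equals the solution $\beta^s$ of the linear problem
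$$
\Gamma_n\beta-\eta\beta''=\delta_n-s\lambda,\qquad \beta'(0)=\beta'(1)=0 .
$$
Let $G_t\ne0$ represent evaluation at $t$ for the inner product $\langle\Gamma_nu,w\rangle+\eta\langle u',w'\rangle$. Then $\beta^s(t)=\langle G_t,\delta_n-s\lambda\rangle$. Given $\Gamma_n$, this is a continuously differentiable Gaussian process whose variance $\kappa^2\langle\Gamma G_t,G_t\rangle$ is positive and continuous in $t$. Any zero of $\hat\beta$ would be a zero of both $\beta^s$ and its derivative, which Bulinskaya's lemma excludes.

(b) For $g\in\mathcal G_0$, the function $\beta_g$ is not constant, because it has a zero. Since $\Gamma$ is injective, $\mathcal G_0$ is therefore covered by countably many sets $\{g\in\mathcal G:\langle\phi,\beta_g\rangle\ne0\}$, where
$$
\phi=\Gamma f,\qquad \langle\phi,f\rangle=1,\qquad \langle\phi,1\rangle=0 .
$$
We may assume that $A$ lies in one of these sets.

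Write $W_i=\xi_i\phi+V_i$ with $\xi_i=\langle W_i,f\rangle$. The vector $\xi=(\xi_0,\dots,\xi_m)$ is standard normal and independent of $V=(V_0,\dots,V_m)$. Condition on $V$. For $a\in\mathbb R$ and $y\in\mathbb R^m$, put
$$
g_{a,y}=\delta+a\phi+\kappa V_0-\sum_{i=1}^my_iV_i .
$$
Define $\Phi(\xi)=(a,y)$ by
$$
y_i=\langle W_i,\hat\beta\rangle/m,\qquad a=\kappa\xi_0-\sum_{i=1}^my_i\xi_i ,
$$
so that $\hat g=g_{\Phi(\xi)}$.

The quantity $\langle\Gamma_n1,1\rangle$ is almost surely positive and does not depend on $\xi$. The quadratic part of (1) is therefore coercive, locally uniformly in $\xi$. Subtracting the optimality conditions at two values of $\xi$ shows that $\hat\beta$, and hence $\Phi$, is locally Lipschitz.

Let $O$ be the open set of $(a,y)$ such that $g_{a,y}\in\mathcal G$ and the corresponding solution $\beta=\beta_{g_{a,y}}$ has $\langle\phi,\beta\rangle\ne0$. On $O$, define $\Psi(a,y)=\xi$ by
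$$
\xi_i=\frac{my_i-\langle V_i,\beta\rangle}{\langle\phi,\beta\rangle}\quad(1\le i\le m),\qquad \xi_0=\frac1\kappa\Big(a+\sum_{i=1}^my_i\xi_i\Big).
$$
By Proposition 1(a), $\Psi$ is locally Lipschitz.

If $\Phi(\xi)\in O$, uniqueness in (2) gives $\Psi\{\Phi(\xi)\}=\xi$. Conversely, if $\xi=\Psi(a,y)$, then $\delta_n-\Gamma_n\beta=g_{a,y}$. So $\beta$ satisfies the condition that characterizes $\hat\beta$, and $\Phi(\xi)=(a,y)$.

Thus $\Phi$ and $\Psi$ are inverse locally Lipschitz maps between open subsets of $\mathbb R^{m+1}$, and both preserve Lebesgue null sets. It follows that $\operatorname{pr}(\hat g\in A\mid V)=0$ if and only if $\{(a,y):g_{a,y}\in A\}$ is Lebesgue null.

Finally, fix a non-random $y$. Then $a=\kappa\xi_0-\sum_iy_i\xi_i$ is a non-degenerate normal variable independent of $V$. For this $a$, the function $g_{a,y}=\delta+\kappa W_0-\sum_iy_iW_i$ has the law of $\delta+(\kappa^2+|y|^2)^{1/2}W$. Fubini's theorem completes the proof. ∎

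### S7 Proofs of Propositions 5 and 6

If $\hat\beta\equiv0$ or $\hat\beta$ has no zero, then $\hat D$ is empty or equal to $\mathcal I$. By Proposition 4, it remains to study $\beta_g$ for $g=\delta+vW$, with each fixed $v>\kappa$.

Under Assumption 2, the Cameron–Martin theorem shows that $g/(vv_0)$ has a law equivalent to that of $N+B$. Dividing (2) by $vv_0$ changes only $\lambda$ and $\eta$, which are arbitrary in Proposition 3. Proposition 4(b) transfers to $\hat g$ both the almost sure dichotomy and the two statements of positive probability. In the finite case $\hat D\ne\mathcal I$, because $\beta_g$ has a zero. This proves Proposition 5.

Under Assumption 3, $g$ is continuously differentiable with uniformly bounded one-dimensional densities. By Proposition 1(b), a singular point would have $|g|=\lambda$ and $g'=0$. Bulinskaya's lemma shows that almost surely there is no such point, which proves Proposition 6. ∎
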